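# A Sharp Rule for Extrapolating Bootstrap Error Estimates in Randomized Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of a sketched matrix product with $t$ rows can be forecast by bootstrapping a pilot sketch with $t_0$ rows and multiplying by $\sqrt{t_0/t}$. Existing guarantees for this method rest on a central limit theorem, which fails when the pilot is small relative to the effective dimension of the problem. We remove this restriction for Gaussian sketches. For every distribution of bootstrap multipliers, we give an explicit extrapolation factor that makes the forecast an asymptotically valid error bound, uniformly over all input matrices, dimensions, operator norms and sizes $t\ge t_0$. The required pilot size does not depend on the problem. For Gaussian multipliers the factor is $\sqrt{t_0/t}$. For random signs it is $\sqrt{t_0/(t-t_0/4)}$, and no smaller factor is valid. The main step is a comparison theorem of Sudakov–Fernique type for weighted Wishart matrices: one set of weights gives asymptotically larger suprema of bilinear forms than another, over every index set, if and only if a scalar inequality holds between their $R$-transforms. Its proof uses the ultrametricity of spin glass Gibbs measures.

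**Keywords:** matrix sketching, bootstrap methods, extrapolation, comparison inequalities

## 1. Introduction

A randomized matrix algorithm is easier to use when it can report its own error and predict how much more work a given tolerance will require. Lopes, Wang and Mahoney (2019) proposed a bootstrap method for both tasks. Its low cost comes from extrapolation: only a small pilot sketch is resampled, and the result is carried over to larger sketches.

The smaller the pilot, however, the less reason there is to expect its error to be nearly Gaussian. In the spectral norm, for example, the Gaussian approximation breaks down once the stable rank of the input is comparable to the pilot size. This paper asks whether the forecast can still be trusted in such cases.

### 1.1 Randomized matrix multiplication

Let $A\in\mathbb R^{n\times d}$ and $B\in\mathbb R^{n\times d'}$ be fixed nonzero matrices. Let $S\in\mathbb R^{t\times n}$ have independent $N(0,1/t)$ entries, and put $\tilde A=SA$ and $\tilde B=SB$. The error of the sketched product is
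$$\varepsilon_t=\|\tilde A^T\tilde B-A^TB\|,$$
and $q_{1-\alpha}(t)$ denotes its $(1-\alpha)$-quantile. We allow $\|\cdot\|$ to be any *operator norm*,
$$\|C\|=\sup\{y^TCz:\ y\in\mathcal Y,\ z\in\mathcal Z\},$$
where $\mathcal Y$ and $\mathcal Z$ are symmetric convex bodies. Examples are the entrywise $\ell_\infty$-norm, the spectral norm, its sparse versions, and all $\ell_p\to\ell_q$ norms.

### 1.2 Problem formulation

Let $\hat q_{1-\alpha}(t_0)$ be a bootstrap estimate computed from a pilot with $t_0$ rows. An overestimate of $q_{1-\alpha}(t)$ wastes some computation, whereas an underestimate leads the user to accept a product that misses the tolerance. We therefore seek the smallest factor, depending on $t_0/t$ and the type of bootstrap, that turns $\hat q_{1-\alpha}(t_0)$ into an upper bound on $q_{1-\alpha}(t)$ for *every* problem.

### 1.3 Contributions

Theorem 1 gives a valid factor for every multiplier distribution, with no condition on $n,d,d',A,B$ or the operator norm. In particular, the method of Lopes, Wang and Mahoney, which uses Gaussian multipliers, remains valid as an upper bound when all dimension assumptions are dropped. With random signs as multipliers, the bound is
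$$q_{1-\alpha}(t)\ \le\ (1+o_P(1))\,\sqrt{\frac{t_0}{t-t_0/4}}\ \hat q_{1-\alpha}(t_0)\qquad\text{for all }t\ge t_0.\tag{1}$$

Theorem 2 shows that this factor is optimal for each ratio $t/t_0$. The worst case over all operator norms already occurs for the spectral norm of a matrix with one large singular value.

Both results come from Theorem 3, a necessary and sufficient condition for comparing two weighted Wishart processes over arbitrary index sets. It applies in the regime where neither process is approximately Gaussian.

### 1.4 Related work

For the $\ell_\infty$-norm, the analysis of Lopes, Wang and Mahoney (2019) builds on Chernozhukov, Chetverikov and Kato (2016). Nearly optimal rates for maxima with general covariance have since been obtained by Chernozhukov et al. (2026) and Lopes and Masini (2026). For the spectral norm, bootstrap guarantees were given by Han, Xu and Zhou (2018), Lopes, Erichson and Mahoney (2023) and Lopes (2022). All of these results restrict the dimension or the spectrum so that a Gaussian approximation holds.

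In proportional dimension, the bootstrap is known to be inconsistent for spectral statistics (El Karoui and Purdom, 2019). Xie (2026) analyzes its behavior at the spectral edge. The size of the error itself is known up to constants in Banach spaces (Koltchinskii and Lounici, 2017; van Handel, 2017), and to first order in the spectral norm (Han, 2022).

Dimension-free resampling bounds usually come from symmetrization (Giné and Zinn, 1984), which loses a factor of 2 and does not provide a $\sqrt{t_0/t}$ extrapolation. The sharper bounds of Arlot, Blanchard and Roquain (2010) concern Gaussian or symmetric summands. The summands here are neither.

Our proofs borrow several ideas. We use an interpolation in the style of Franz and Leone (2003), the identities of Ghirlanda and Guerra (1998), and the ultrametricity and synchronization theorems of Panchenko (2013a, 2018a,b). The Gaussian recursion in Appendix C is of the type used for spherical spin glasses (Crisanti and Sommers, 1992). The $R$-transform also appears in replica calculations for orthogonally invariant models (Marinari, Parisi and Ritort, 1994). For small effective dimension, we combine a sparsification in the spirit of De et al. (2024) with the Stein kernel interpolation of Nourdin, Peccati and Viens (2014).

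**Outline.** Section 2 sets notation and Section 3 describes the method. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. The proofs are in the appendices.

## 2. Preliminaries

**Notation and terminology.** We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the largest absolute entry. The vectors $g,g_1,g_2,\dots$ are independent standard Gaussian. The letter $c$ denotes an absolute constant.

Put $K=A\mathcal Y$ and $L=B\mathcal Z$, so that
$$\|A^TMB\|=\|M\|_{K,L}:=\sup_{u\in K,\,v\in L}u^TMv .$$
The radius and Gaussian width of $K$ are $r(K)=\sup_{u\in K}|u|$ and $\ell(K)=\mathbb E\sup_{u\in K}g^Tu$. The *scale* and the *effective dimension* of a problem are
$$\sigma=\ell(K)r(L)+\ell(L)r(K),\qquad k=\min\Big\{\frac{\ell(K)^2}{r(K)^2},\frac{\ell(L)^2}{r(L)^2}\Big\}\ge\frac2\pi .$$
For the spectral norm, $k$ is comparable to the smaller of the stable ranks of $A$ and $B$.

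**Weighted Wishart matrices.** For $a\in\mathbb R^m$, let
$$M(a)=\sum_{i=1}^m a_i(g_ig_i^T-I).$$
A *profile* is a nonzero finite measure $\mu$ on finitely many points of $\mathbb R\setminus\{0\}$. Let $M_N(\mu)=M(a)/N$, where $a$ contains each value $w$ exactly $\lfloor N\mu(\{w\})\rfloor$ times. For $T\subset\mathbb R^n\times\mathbb R^n$, set
$$\Phi_N(\mu,T)=\mathbb E\sup_{(u,v)\in T}u^TM_N(\mu)v .$$
For any measure $\mu$ on $\mathbb R$, define
$$R_\mu(\chi)=\int\frac{w^2}{(1-\chi w)_+}\,\mu(dw)\in[0,\infty],\qquad\chi\in\mathbb R,$$
with $1/0=\infty$. Near zero, $\chi R_\mu(\chi)$ is the $R$-transform of the centered free compound Poisson law with jump measure $\mu$. When $\mu$ is the law of a random variable $\xi$, we write $R_\xi$.

## 3. Methodology

### 3.1 Intuition

Throughout, let $\tau=\sqrt{t_0/t}$, and let $\xi$ be a multiplier with mean 0 and variance 1. With $N=t_0$, the rescaled error $\varepsilon_t/\tau$ has the law of $\|M_N(\tau^{-2}\delta_\tau)\|_{K,L}$. The transform of this profile is
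$$\rho_\tau(\chi)=\frac1{(1-\chi\tau)_+}.$$
A bootstrap sample is essentially a quantity of the same kind, with the law of $\xi$ as its profile.

Both transforms equal 1 at $\chi=0$. This says that the covariances match, which is all that matters when $k\ll t_0$. In higher dimensions, other values of $\chi$ matter as well, and which ones depends on the unknown problem. We therefore scale the multipliers until their transform dominates everywhere:
$$\lambda(\tau)=\inf\{\lambda>0:\ R_{\lambda\xi}(\chi)\ge\rho_\tau(\chi)\text{ for all }\chi\in\mathbb R\}.\tag{2}$$

### 3.2 Multiplier bootstrap algorithm

> **Algorithm 1 (Extrapolated multiplier bootstrap).**
>
> **Input:** pilot sketches $\tilde A,\tilde B$ with $t_0$ rows, and a number of samples $b$.
>
> **For** $j=1,\dots,b$:
> 1. Draw i.i.d. copies $\xi_1,\dots,\xi_{t_0}$ of $\xi$, with average $\bar\xi$.
> 2. Compute $\varepsilon_j^\star=\|\tilde A^T\operatorname{diag}(\xi_i-\bar\xi)\tilde B\|$.
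>
> Let $\hat q_{1-\alpha}(t_0)$ be the $(1-\alpha)$-quantile of these values.
>
> **Return:** $\hat q^{\,\rm ext}_{1-\alpha}(t)=\lambda(\tau)\,\tau\,\hat q_{1-\alpha}(t_0)$ for $t\ge t_0$.

Apart from the choice of $\xi$ and the factor $\lambda(\tau)$, this is the algorithm of Lopes, Wang and Mahoney (2019), and it has the same cost.

### 3.3 Choice of multipliers

- *Gaussian multipliers.* Here $R_\xi(\chi)=\infty$ for $\chi\ne0$, so $\lambda(\tau)=1$.

- *Random signs.* Here $R_{\lambda\xi}(\chi)=1/(\lambda^{-2}-\chi^2)_+$. The condition in (2) becomes $\lambda^{-2}\le1-\chi\tau+\chi^2$ for $|\chi|<1/\lambda$. The right side is smallest at $\chi=\tau/2$, so
$$\lambda(\tau)=(1-\tau^2/4)^{-1/2}.$$
This gives (1). For $t/t_0=1,2,5,20$, the values of $\lambda$ are $1.155$, $1.069$, $1.026$ and $1.006$.

- *Matched skewness.* Suppose $\mathbb E\xi^3=\tau$. Jensen's inequality under the probability measure $\xi^2d\mathbb P$ gives $R_\xi\ge\rho_\tau$, so $\lambda(\tau)=1$. At $t=t_0$, this covers centered Poisson weights and the two-point weights of Mammen (1993). Matching the third moment is a classical way to improve the accuracy of the bootstrap (Liu, 1988; Deng and Zhang, 2020). Here it gives one-sided validity in every dimension.

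## 4. Main results

**Theorem 1 (Validity for every problem).** *Fix $\alpha,\eta\in(0,1)$ and a multiplier $\xi$ with mean 0 and variance 1. There is a number $t_*$, depending only on $\alpha$, $\eta$ and the law of $\xi$, with the following property. If $t_0,b\ge t_*$, then for all $n,d,d',A,B$ and every operator norm,*
$$\mathbb P\Big(q_{1-\alpha}(t)\le(1+\eta)\,\hat q^{\,\rm ext}_{1-\alpha}(t)\ \text{ for all }t\ge t_0\Big)\ge1-\eta .$$

**Remarks.** For fixed $t$, it follows that $\varepsilon_t\le(1+\eta)\hat q^{\,\rm ext}_{1-\alpha}(t)$ with probability at least $1-\alpha-\eta$, even if the pilot rows are reused in the final sketch. The same bound holds when $t$ is chosen from the pilot and the final sketch is drawn afresh.

When $A=B$, the matrix $\tilde A^T\tilde A$ is the sample covariance of centered Gaussian data. The theorem then gives confidence balls for a covariance matrix, in any operator norm, with no condition on the effective rank.

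**Theorem 2 (Tightness).** *Fix $\alpha,\eta\in(0,1)$.*

*(a) If $\xi$ is bounded, there is $\delta>0$, depending only on $\alpha$, $\eta$ and the law of $\xi$, such that the following holds. Whenever $k\le\delta t_0$ and $b\ge1/\delta$, with probability at least $1-\eta$,*
$$\sup_{t\ge t_0}\Big|\frac{\hat q^{\,\rm ext}_{1-\alpha}(t)}{\lambda(\tau)\,q_{1-\alpha}(t)}-1\Big|\le\eta .$$

*(b) Let $\xi$ be symmetric with finitely many values. Fix $\tau\in(0,1]$ and $0<\lambda<\lambda(\tau)$, and let $t_0,b\to\infty$ with $t_0/t\to\tau^2$. There are inputs $A=B$ for which, in the spectral norm, the ratio $\varepsilon_t/(\lambda\tau\hat q_{1-\alpha}(t_0))$ converges in probability to a constant greater than 1.*

In part (b), any smaller factor therefore gives a bound whose coverage tends to zero. The comparison theorem behind these results is as follows.

**Theorem 3 (Comparison of Wishart processes).** *For profiles $\mu$ and $\mu'$, the following are equivalent.*

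*(i) $R_\mu(\chi)\le R_{\mu'}(\chi)$ for all $\chi\in\mathbb R$.*

*(ii) For every sequence of nonempty sets $T_N\subset K_N\times L_N$, in any dimensions, where $K_N$ and $L_N$ are symmetric with radii $O(1)$ and widths $O(\sqrt N)$,*
$$\limsup_{N\to\infty}\big[\Phi_N(\mu,T_N)-\Phi_N(\mu',T_N)\big]\le0 .$$

**Remarks.** The quantities in (ii) are of constant order when $T_N=K_N\times L_N$ and both widths are of order $\sqrt N$. They include the ground state energy of the Hopfield model, so no simple formula for them should be expected. The proof compares them without evaluating either one.

Taking $\mu=\delta_1$ shows that the optimal constant in the symmetrization inequality for these processes is asymptotically $2/\sqrt3$, in place of the classical 2.

## 5. Examples

**The extremal inputs.** Fix $\omega>0$, and let $A_N$ be the diagonal matrix with one entry equal to 1 and $N^2$ entries equal to $\omega/\sqrt N$. Its stable rank is $1+\omega^2N$ for large $N$. Appendix D shows that, for every profile $\mu$,
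$$\lambda_{\max}\big(A_N^TM_N(\mu)A_N\big)\to\frac{\omega^2}{\chi_\mu}\quad\text{in probability},\tag{3}$$
where $\chi_\mu$ is the positive solution of $\chi^2R_\mu(\chi)=\omega^2$.

For instance, let $t=t_0=N$ and $\omega^2=1/2$. The spectral norm error tends to 1, while the bootstrap with random signs returns $\sqrt3/2$ in the limit. The factor in (1) corrects this exactly.

On the same inputs, the estimate from Gaussian multipliers diverges, because it is driven by the largest multiplier. Random signs avoid this: by the usual desymmetrization inequality, the mean of a bootstrap sample is always at most $(2+o(1))\mathbb E\varepsilon_{t_0}$.

**Other norms.** Theorem 1 does not extend to all norms. Take the nuclear norm with $A=B=I_n$ and $n\gg t\gg t_0$. Then $\varepsilon_t\ge n-t$, while the triangle inequality bounds a bootstrap sample by $(1+o_P(1))n$. The forecast is too small by a factor of order at least $\sqrt{t/t_0}$.

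## 6. Conclusions and extensions

For Gaussian sketches and operator norms, a pilot of fixed size gives a valid bound on the whole error curve. When the pilot is too small for the problem, the forecast with the factor (2) can be conservative, but it does not underestimate the error beyond the stated slack.

There are two main limitations. First, the proof uses compactness and gives no explicit value of $t_*$. Second, it uses the rotation invariance of Gaussian sketches. A quantitative version of Theorem 3 would be of interest, as would an extension to structured sketches.

## Appendices

**Outline of appendices.** Appendix A states two propositions and deduces the theorems from them. Appendices B and C prove the propositions. Appendix D treats the extremal inputs, and Appendix E contains Lemmas 1 and 2.

**Conventions used in proofs.** Limits are taken along sequences of problems, and we pass to subsequences freely. We abbreviate $\|\cdot\|_{K,L}$ to $\|\cdot\|$. The matrix $G$ has rows $g_i^T$. The constant $C$ may depend on fixed parameters, but not on the position in the sequence.

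## A. Gaussian approximation and free energy comparison

### A.1 Statements of the propositions

Let $H=(\Gamma+\Gamma^T)/\sqrt2$, where $\Gamma$ is an $n\times n$ standard Gaussian matrix, and let $H'$ be an independent copy.

**Proposition 1 (Gaussian approximation).** *If $|a|\to1$ and $k|a|_\infty^2\to0$, then the bounded Lipschitz distance between the laws of $\|M(a)\|/\sigma$ and $\|H\|/\sigma$ tends to zero. If $a'$ satisfies the same conditions and $a^Ta'\to0$, the same holds for the pairs $(\|M(a)\|,\|M(a')\|)/\sigma$ and $(\|H\|,\|H'\|)/\sigma$.*

Now identify a pair $(u,v)$ with the two-column matrix $U=[u\ v]$. Let $T_N$ consist of at most $e^{CN}$ such matrices, all with the same Gram matrix $U^TU=Q_N$, where $Q_N$ is bounded. Define
$$F_N(\mu)=\frac1N\,\mathbb E\log\sum_{U\in T_N}\exp\big(u^TM(a)v\big),$$
where $a$ contains each value $w$ an independent Poisson$(N\mu(\{w\}))$ number of times.

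**Proposition 2 (Free energy comparison).** *Suppose $R_\mu\le R_{\mu'}$. Fix $\epsilon>0$, and let $\nu$ be $\epsilon$ times the image of $\mu'$ under $w\mapsto(1+\epsilon)w$. Then*
$$\limsup_{N\to\infty}\big[F_N(\mu+\nu)-F_N(\mu'+\nu)\big]\le0 .$$

### A.2 Proof of Theorem 3, (i) implies (ii)

Each profile uses $m=O(N)$ rows. Hence the supremum of $|Gu|/\sqrt N$ over $u\in K_N\cup L_N$ has bounded moments of all orders.

*Step 1: reducing the dimension.* Fix a large integer $J$, and let $n_0=JN$. Take independent standard Gaussian matrices $G_0\in\mathbb R^{n_0\times n}$ and $G_1\in\mathbb R^{m\times n_0}$. The polar decomposition gives $G_1=\sqrt{n_0}(I+\Delta)O$, where $O$ has orthonormal rows and the spectral norm of $\Delta$ is $O(J^{-1/2})$ in $L^4$.

The matrix $G=OG_0$ is standard Gaussian. With $u'=G_0u/\sqrt{n_0}$, we have $G_1u'=(I+\Delta)Gu$. Also, Lemma 1(a) gives $\mathbb E\sup|u'^Tv'-u^Tv|=O(J^{-1/2})$. If $T_N'$ is the image of $T_N$, it follows that
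$$\Phi_N(\mu,T_N)=\mathbb E\,\Phi_N(\mu,T_N')+O(J^{-1/2}),$$
and likewise for $\mu'$. The radius of $T_N'$ has bounded moments and is below a fixed constant with probability tending to 1. It therefore suffices to prove (ii) for uniformly bounded sets in dimension $JN$.

*Step 2: reducing to finite sets.* In this dimension, $G$ has spectral norm $O(\sqrt N)$. Replacing the set by a $\delta$-net changes $\Phi_N$ by at most $C\delta$. Thus we may assume that $T_N$ has at most $e^{CN}$ elements.

Split $T_N$ into $O(\sqrt N)$ classes, on each of which $U^TU$ varies by $O(N^{-1/6})$. By Lemma 1(b), the supremum over each class has variance $O(1/N)$. Hence $\Phi_N(\mu,T_N)$ is within $o(1)$ of its largest value over the classes, and it suffices to treat that class.

Append to each $U$ two new coordinates used by no other element, with entries of size $o(1)$, so that all Gram matrices become equal. Since there are at most $e^{CN}$ elements, this changes $GU$ uniformly by $o(\sqrt N)$ in $L^2$, and changes $\Phi_N$ by $o(1)$.

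*Step 3: passing to the maximum.* Multiplying all weights by $\beta>0$ preserves (i). After division by $\beta$, the resulting free energy is within $C/\beta$ of the expected maximum. By Lemma 1(c), replacing fixed counts by Poisson counts changes the expected maximum by $o(1)$. Proposition 2, with $\beta$ arbitrarily large, and Lemma 1(c) now give
$$\Phi_N(\mu,T_N)\le\Phi_N(\mu+\nu,T_N)\le\Phi_N(\mu'+\nu,T_N)+o(1)\le(1+\epsilon)^2\Phi_N(\mu',T_N)+o(1).$$
These quantities are bounded by Lemma 1(a), and $\epsilon$ is arbitrary. ∎

### A.3 Proof of Theorem 1 and Theorem 2(a)

Write $N=t_0$, $Z_t=\sqrt t\,\varepsilon_t$, $Z^\star=\sqrt N\varepsilon_1^\star$ and $\hat q=\hat q_{1-\alpha}(N)$.

Suppose Theorem 1 fails along a sequence with $N,b\to\infty$. Its event says that $(1+\eta)\sqrt N\hat q$ is at least the deterministic number $\sup_{t\ge N}\sqrt t\,q_{1-\alpha}(t)/\lambda(\tau)$, which is finite by Lemma 1(a). Choose $t$ attaining this supremum up to a factor $1+o(1)$. It suffices to show, along a subsequence, that
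$$\lambda(\tau)\,\hat q\ge(1-o_P(1))\,q_{1-\alpha}(t)/\tau.\tag{4}$$

By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of the bootstrap samples is uniformly within $o_P(1)$ of their conditional distribution function given the pilot.

For a level $\kappa$, put $a_i=\xi_i1\{|\xi_i|\le\kappa\}/\sqrt N$ and $a_i^\circ=\xi_i/\sqrt N-a_i$. Since the centered multipliers sum to zero,
$$Z^\star=\big\|M(a)+M(a^\circ)-\bar\xi\,M(\mathbf 1/\sqrt N)\big\| .$$
Evaluate this matrix at a pair $(u,v)$ attaining $\|M(a)\|$. Given the multipliers, this pair is independent of $M(a^\circ)$, so $u^TM(a^\circ)v$ has mean zero and variance at most $2|a^\circ|^2r(K)^2r(L)^2$. Therefore
$$Z^\star\ge\|M(a)\|-O_P\big(|a^\circ|\,r(K)r(L)\big)-|\bar\xi|\,Z_N.\tag{5}$$

*Case 1: $k/N\to0$.* By Lemma 1(a), we may assume that $\|H\|/\sigma$ converges in law to some $\pi$, whose quantiles are positive. The distribution function of a Gaussian seminorm is log-concave, and so is that of $\pi$. Thus the $(1-\alpha)$-quantile of $\pi$ is unique. By Proposition 1, $Z_t/\sigma$ converges in law to $\pi$ for any choice of $t\ge N$.

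Let $\kappa\to\infty$ so slowly that $\kappa^2k/N\to0$. Two independent draws $a,a'$ then satisfy the hypotheses of Proposition 1 in probability. For bounded Lipschitz $f$, the first two moments of $\mathbb E[f(\|M(a)\|/\sigma)\mid G]$ therefore tend to $\int f\,d\pi$ and its square. So the conditional law of $\|M(a)\|/\sigma$ converges to $\pi$ in probability.

The last two terms of (5) are $o_P(\sigma)$, and $\lambda(\tau)\ge1$. This proves (4). If $\xi$ is bounded, then eventually $a^\circ=0$ and $Z^\star=\|M(a)\|+o_P(\sigma)$. The two quantiles then have the same limit for every choice of $t\ge N$, which proves Theorem 2(a).

*Case 2: $k/N$ is bounded away from zero.* Rescale so that $\ell(K)=\ell(L)=\sqrt N$. Both radii are then $O(1)$. Write $\Phi_N(\mu)=\Phi_N(\mu,K\times L)$.

Call $\xi'$ a *rounding* of $\xi$ if it is a nonzero function of $\xi$ that takes finitely many values, lies between 0 and $\xi$, and vanishes when $|\xi|$ exceeds some fixed $\kappa$. Let $\mu_{\xi'}$ be its law with any atom at zero removed.

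Given the multipliers, Lemma 1(b,c) shows that $\|M(a)\|/\sqrt N$ has variance $O(1/N)$ and mean at least $\Phi_N(\mu_{\xi'})-o_P(1)$. By (5),
$$\hat q\ge\Phi_N(\mu_{\xi'})-o_P(1)\qquad\text{for every rounding }\xi'.\tag{6}$$
Keeping a single row of weight $w$ gives $\Phi_N(\mu_{\xi'})\ge|w|\,\mathbb E\|gg^T-I\|/N\to|w|$. Indeed, $\sup_Kg^Tu$ and $\sup_Lg^Tv$ have mean $\sqrt N$ and bounded variance. Hence $\hat q$ is bounded away from zero in probability.

For the true error, Lemma 1(b) gives $q_{1-\alpha}(t)/\tau=\mathbb EZ_t/\sqrt N+o(1)$. Assume $\tau\to\tau_\infty$, and fix $\epsilon>0$. We claim that there is a fixed $\tau_1\in(0,1]$ with
$$\mathbb EZ_t/\sqrt N\le\Phi_N(\tau_1^{-2}\delta_{\tau_1})+\epsilon+o(1),\qquad\lambda(\tau_1)\le(1+\epsilon)\lambda(\tau_\infty).\tag{7}$$
If $\tau_\infty>0$, take $\tau_1=\tau_\infty$ and use Lemma 1(c). If $\tau_\infty=0$, the second inequality holds for small $\tau_1$ by Lemma 2(a), and there are two possibilities for the first.

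- If $k/N\to\infty$, both radii tend to zero, and Lemma 1(a) gives $\mathbb EZ_t/\sqrt N\to0$.
- If $k=O(N)$, Proposition 1 and the moment bounds of Lemma 1 show that $|\mathbb EZ_s-\mathbb E\|H\||/\sigma$ is uniformly small when $k/s$ is small. Apply this with $s=t$ and $s=\lfloor N/\tau_1^2\rfloor$, noting that $\sigma=O(\sqrt N)$.

Finally, Lemma 2(b) provides a rounding with $R_{(1+\epsilon)\lambda(\tau_1)\xi'}\ge\rho_{\tau_1}$. Theorem 3, together with (6) and (7), yields
$$q_{1-\alpha}(t)/\tau\le(1+\epsilon)^2\lambda(\tau_\infty)\,\hat q+\epsilon+o_P(1).$$
Since $\lambda$ is continuous and $\epsilon$ is arbitrary, (4) follows. ∎

## B. Proof of Proposition 1

Normalize $r(K)=r(L)=1$. By symmetry, assume $\sqrt k=\ell(L)\le\ell(K)$, so that $\ell(K)\le\sigma\le2\ell(K)$.

**Covering the index set.** The majorizing measure theorem (Talagrand, 2014, Theorem 2.4.1) gives partitions of $K$ into at most $2^{2^j}$ cells, for $j\ge0$, such that
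$$\sum_j2^{j/2}\operatorname{diam}E_j(u)\le c\,\ell(K)\qquad\text{for all }u\in K.$$
Here $E_j(u)$ is the cell containing $u$. Take such partitions for $L$ as well.

Fix a large integer $J$, and let $j_0$ be the least $j\ge0$ with $2^j\ge k$. Call a pair of cells $(E,E')$ at a common level $j\in[j_0,j_0+J)$ *good* if
$$2^{j/2}\operatorname{diam}E\le c\,\ell(K)/J,\qquad2^{j/2}\operatorname{diam}E'\le c\,\ell(L)/J .$$
By the pigeonhole principle, the good pairs cover $K\times L$. Their number $p$ satisfies $\log(2p)\le C_Jk$. Choose points $u_E\in E$ and $v_{E'}\in E'$. For $M=M(a)$ or $M=H$, write
$$u^TMv=u_E^TMv_{E'}+(u-u_E)^TMv_{E'}+u_E^TM(v-v_{E'})+(u-u_E)^TM(v-v_{E'}).$$

**The last term.** All the vectors $u-u_E$ lie in one symmetric set of width at most $2\ell(K)$ and radius at most $c\,\ell(K)/(J\sqrt k)$. All the vectors $v-v_{E'}$ lie in one of width at most $2\sqrt k$ and radius at most $c/J$. By Lemma 1(a), the expected supremum of the absolute value of the last term is at most $c\sigma/J+o(\sigma)$.

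**The middle terms.** Fix a nonzero $v\in L$, and let $e=v/|v|$. Conditioning on $Gv$ shows that
$$Mv=s\,z+(e^TMv-s\,e^Tz)\,e,$$
where $z$ is standard Gaussian and $s=|\operatorname{diag}(a)Gv|$. For $M=H$, the same representation holds with $s=|v|$.

Put $y=J2^j$, so that $y|a|_\infty^2\to0$. By Gaussian concentration and Bernstein's inequality, the following hold outside an event of probability $ce^{-y}$:
$$s=|v|+o(1),\qquad|e^TMv-s\,e^Tz|\le c\sqrt y,\qquad\Big|\sup_{u\in E}(u-u_E)^Tz-\ell(E)\Big|\le c\sqrt y\operatorname{diam}E .$$
For a good pair, it follows that $\sup_{u\in E}(u-u_E)^TMv_{E'}$ is within $c\sigma/\sqrt J+o(\sigma)$ of $|v_{E'}|\ell(E)$. The other middle term is handled in the same way.

There are at most $2^{2^{j+1}}$ pairs at level $j$, so the failure probabilities sum to at most $ce^{-J}$. Adding Markov's inequality for the last term, we find that eventually, with probability at least $1-c/\sqrt J$,
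$$\Big|\,\|M\|-\max_{\text{good }(E,E')}\big(u_E^TMv_{E'}+|v_{E'}|\ell(E)+|u_E|\ell(E')\big)\Big|\le\frac{c\sigma}{\sqrt J}.\tag{8}$$
The deterministic shifts in this maximum are the same for $M(a)$ and $H$.

**Comparing the finite maxima.** Let $X$ list the variables $u_E^TM(a)v_{E'}$ and $u_E^TM(a')v_{E'}$. Let $Y$ be the corresponding Gaussian vector for $(H,H')$, with covariance $\Sigma$.

The coordinates of $X$ are centered Gaussian quadratic forms. Hence $\mathbb E[X_if(X)]=\sum_j\mathbb E[\Theta_{ij}\partial_jf(X)]$, where $\Theta_{ij}=\frac12\langle\nabla X_i,\nabla X_j\rangle$. Interpolating along $\sqrt sX+\sqrt{1-s}\,Y$ gives
$$|\mathbb Ef(X)-\mathbb Ef(Y)|\le\tfrac12\,\mathbb E\max_{i,j}|\Theta_{ij}-\Sigma_{ij}|\cdot\sup_x\sum_{i,j}|\partial_{ij}f(x)| .$$

Each $\Theta_{ij}$ is a sum of independent variables with bounded sub-exponential norms, weighted by $a_l^2$, $a_l'^2$ or $a_la_l'$. Its mean is $\Sigma_{ij}+o(1)$, uniformly in $i,j$. Since $(|a|_\infty^2+|a'|_\infty^2)\log(2p)\to0$, Bernstein's inequality shows that the expected maximum tends to zero.

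Replace each maximum in (8) by $\beta^{-1}\log\sum\exp(\beta\,\cdot)$ with $\beta=J\log(2p)/\sigma$, at a cost of at most $\sigma/J$. Let $f$ be a fixed smooth function, with bounded derivatives, of the two results divided by $\sigma$. Then $\sum|\partial_{ij}f|\le C(\sigma^{-2}+\beta/\sigma)$, which is bounded for fixed $J$ because $k\le\sigma^2$. So $\mathbb Ef(X)-\mathbb Ef(Y)\to0$.

Letting $J\to\infty$ proves the statement for pairs. Omitting $a'$ proves the first statement. ∎

## C. Proof of Proposition 2

Assume $Q_N\to Q$. A row of weight $w$ contributes $w\,q(U^Tg)$ to the exponent, where $q(z)=z_1z_2-(Q_N)_{12}$. In limiting expressions, $Q$ replaces $Q_N$.

If $w$ is an atom of $\mu$, then $R_{\mu'}(1/w)=\infty$, so some atom $w'$ of $\mu'$ has $w'/w\ge1$. Consequently,
$$\text{every atom of }\mu+\mu'\text{ equals }\vartheta\bar w\text{ for an atom }\bar w\text{ of }\nu\text{ and some }0<\vartheta\le\tfrac1{1+\epsilon}.\tag{9}$$

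### C.1 Interpolation

Let $C_1,C_2,\dots$ enumerate the functions $R\mapsto\prod_j(y_j^TR^{\circ p}y_j)$ of a $2\times2$ matrix $R$. Here the product is finite, the $y_j$ are rational vectors, and $R^{\circ p}$ is the entrywise $p$th power, $p\ge1$. Scale each function to be bounded by 1 on the matrices that occur.

Let $h_\theta$ be independent centered Gaussian processes on $T_N$ with covariances $C_\theta(U^TU')$. Add to the exponent the perturbation
$$N^{3/8}\sum_\theta2^{-\theta}x_\theta h_\theta(U),\qquad x_\theta\in[0,3].$$
This changes $F_N$ by $O(N^{-1/4})$.

For $s\in[0,1]$, use the profile $\mu_s=(1-s)\mu+s\mu'+\nu$. Let $\mathsf Z$ be the perturbed partition function, and let $\langle\cdot\rangle$ denote the Gibbs average. Differentiating the Poisson probabilities gives
$$\frac d{ds}\frac1N\mathbb E\log\mathsf Z=\int\psi_N(w)\,(\mu'-\mu)(dw),\qquad\psi_N(w)=\mathbb E\log\big\langle e^{wq(z)}\big\rangle,\tag{10}$$
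where $z=U^Tg$ for a new row $g$.

Let $\langle\cdot\rangle_+$ be the Gibbs average after the new row is added, and let $n_w$ be the previous number of rows of weight $w$. The Gibbs weights are unchanged when the block $G_w$ of these $n_w+1$ rows is rotated from the left. Averaging over the rotation, conditionally on the counts, gives
$$\mathbb E\langle|z|^4\rangle_+\le\frac{3\,\mathbb E\max_U\|G_wU\|_F^4}{(n_w+1)^2}\le C\Big(1+\frac N{n_w+1}\Big)^2.\tag{11}$$

This bound has three consequences.

1. Jensen's inequality gives $0\le\psi_N(w)\le\mathbb E\langle wq\rangle_+$. So $\psi_N$ is bounded at the atoms of $\nu$, uniformly in $s$ and $x$. By convexity and (9), the derivative (10) is uniformly bounded.

2. Let $\psi_{N,\kappa}(w)=\mathbb E\log\langle e^{(wq)\wedge\kappa}\rangle$. For fixed $s\in(0,1)$ and each atom $w$ of $\mu_s$,
$$0\le\psi_N(w)-\psi_{N,\kappa}(w)\le\mathbb E\langle(wq-\kappa)_+\rangle_+\le C/\kappa.\tag{12}$$

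3. For fixed $s\in(0,1)$, we have $\operatorname{var}(\log\mathsf Z)=O(N)$ uniformly in $x$. Given the counts, this follows from the Gaussian Poincaré inequality, as in Lemma 1(b). The conditional mean changes by at most $C(1+N/(n_w+1))$ when a row is added, so the Poisson Poincaré inequality controls its variance.

Now let the $x_\theta$ be independent and uniform on $[1,2]$. By Fatou's lemma, it suffices to show, for each fixed $s\in(0,1)$, that the average of (10) over $x$ has nonnegative lower limit.

### C.2 The limiting overlaps

Let $U^1,U^2,\dots$ be independent draws from the Gibbs measure, and put $R_{ij}=(U^i)^TU^j$. The Ghirlanda–Guerra identities state that
$$\mathbb E\big[f\,C_\theta(R_{1,m+1})\big]=\frac1m\,\mathbb Ef\ \mathbb EC_\theta(R_{12})+\frac1m\sum_{j=2}^m\mathbb E\big[f\,C_\theta(R_{1j})\big]\tag{13}$$
for all $\theta$, all $m\ge2$, and all bounded functions $f$ of $(R_{ij})_{i,j\le m}$. We use three known results.

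**(F1)** *Suppose $U^TU$ is constant and $\sup_x\mathbb E|\log\mathsf Z-\mathbb E\log\mathsf Z|=o(N^{3/4})$. Then the absolute difference between the two sides of (13), averaged over $x$, tends to zero.*

This is Theorem 3.2 of Panchenko (2013b), with the perturbation of Panchenko (2018b). Its proof uses only convexity in $x_\theta$ and Gaussian integration by parts in $h_\theta$, and needs no other property of the unperturbed model.

**(F2)** *If a limit in law of such arrays satisfies (13), then $R_{ij}=\Psi(\operatorname{tr}R_{ij})$ almost surely for $i\ne j$. Here $\Psi$ is a deterministic Lipschitz map into the symmetric positive semidefinite matrices, and is nondecreasing in the semidefinite order.*

This is the synchronization theorem of Panchenko (2018a,b).

**(F3)** *A scalar overlap array satisfying the Ghirlanda–Guerra identities is, off the diagonal, a limit in law of overlap arrays of finite Ruelle probability cascades. The cascades may be obtained from any finitely supported approximations to the law of one overlap.*

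This is a consequence of ultrametricity (Panchenko, 2013a; 2013b, Theorems 2.13, 2.14 and 2.17).

Suppose that the lower limit in C.1 is negative. Since (10) is bounded, (F1) lets us choose $x=x(N)$ along a subsequence so that (10) stays below a negative constant and the array converges in law to one satisfying (13). We may also assume that $\psi_N(w)\to\psi(w)$ at every atom of $\mu_s$. We will reach a contradiction by showing that
$$\int\psi\,d(\mu'-\mu)\ge0.\tag{14}$$

Apply (F3) to the traces, and then apply (F2). The limiting array is a limit of cascade arrays with diagonal $Q$. Each cascade is specified by parameters
$$0=\zeta_0<\zeta_1<\dots<\zeta_{r+1}=1,\qquad0\preceq Q^{(0)}\preceq\dots\preceq Q^{(r)}\preceq Q^{(r+1)}=Q,$$
with $\mathbb P(R_{12}=Q^{(j)})=\zeta_{j+1}-\zeta_j$ for $0\le j\le r$. We take these matrices in the support of the limiting overlap, so that $Q^{(r)}\preceq Q$ follows from the Cauchy–Schwarz inequality.

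Put $\Delta_j=Q^{(j)}-Q^{(j-1)}$ with $Q^{(-1)}=0$, and let $z_j\sim N(0,\Delta_j)$ be independent. For a cascade, $\mathbb E\log\langle e^{f(z)}\rangle$ equals $P(f):=\mathbb EX_0(z_0)$, where
$$X_{r+1}=f,\qquad X_{j-1}(z)=\frac1{\zeta_j}\log\mathbb E\,e^{\zeta_jX_j(z+z_j)}\tag{15}$$
(Panchenko, 2013b, Theorem 2.9). The increment $z_{r+1}$ is independent across replicas and is averaged inside $\langle\cdot\rangle$.

For $f=(wq)\wedge\kappa$, the moments of the bounded variable $\langle e^f\rangle$ are expectations of continuous functions of finitely many overlaps. Its logarithm lies between $\langle f\rangle$ and $\kappa$, and so is uniformly integrable. Hence $\psi_{N,\kappa}(w)$ has a limit $\psi_\kappa(w)$, and along the approximating cascades,
$$P\big((wq)\wedge\kappa\big)\to\psi_\kappa(w),\qquad0\le\psi(w)-\psi_\kappa(w)\le C/\kappa.\tag{16}$$

### C.3 The recursion for a quadratic function

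Put $D_j=\sum_{i>j}\zeta_i\Delta_i$, and $D_j(y)=D_j+y\zeta_j\Delta_j$ for $y\in[0,1]$. Then
$$0\preceq D_j(y)\preceq D_0=Q-\mathbb ER_{12}.$$

Let $f(z)=\frac12z^TVz$, with $V$ symmetric, and suppose that $D_0^{1/2}VD_0^{1/2}\preceq(1-\delta)I$ for some $\delta\in(0,1)$. The same inequality then holds for every $D_j(y)$. In particular, $\det(I-D_j(y)V)$ never vanishes, so all the Gaussian integrals in (15) converge.

By induction, $X_j(z)=\frac12z^TV_jz+c_j$, where $V_j=V(I-D_jV)^{-1}$ and
$$c_{j-1}-c_j=-\frac1{2\zeta_j}\log\det(I-\zeta_j\Delta_jV_j)=\frac12\int_0^1\operatorname{tr}\big[\Delta_jV(I-D_j(y)V)^{-1}\big]dy .$$
The final expectation over $z_0$ contributes the last expression with $j=0$. Summing over $j$, and using $\sum_j\Delta_j=Q$, we obtain
$$P(f)-\tfrac12\operatorname{tr}(QV)=\frac12\sum_{j=0}^{r+1}\int_0^1\operatorname{tr}\Big[\Delta_jVD^{1/2}\big(I-D^{1/2}VD^{1/2}\big)^{-1}D^{1/2}V\Big]_{D=D_j(y)}dy.\tag{17}$$

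Take $V=wV_*$, where $V_*=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. The left side of (17) is then $P(wq)$. A unit eigenvector $e$ of $D^{1/2}V_*D^{1/2}$ with eigenvalue $\chi$ contributes
$$\frac{w^2}{1-\chi w}\,\big|\Delta_j^{1/2}V_*D^{1/2}e\big|^2$$
to the trace. Therefore, whenever $wD_0^{1/2}V_*D_0^{1/2}\prec I$,
$$P(wq)=\int\frac{w^2}{1-\chi w}\,\gamma(d\chi),\tag{18}$$
where $\gamma$ is a finite *nonnegative* measure that does not depend on $w$, and $\chi w<1$ on its support.

### C.4 Removing the truncation

We first show that (18) applies at all atoms of $\mu+\mu'$. Fix $h\in\mathbb R^2$. At each level of (15), shift $z_j$ by $\zeta_j\Delta_jh$. This shift has relative entropy $\frac12\zeta_j^2h^T\Delta_jh$, so the Gibbs variational inequality gives
$$P(f)\ge\mathbb Ef(z+D_0h)-\tfrac12h^TD_0h,\qquad z\sim N(0,Q).$$

Along the cascades, $D_0$ converges to some matrix $D$. Take $f=(\bar wq)\wedge\kappa$ for an atom $\bar w$ of $\nu$, pass to the limit using (16), and let $\kappa\to\infty$. This yields
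$$\psi(\bar w)\ge\tfrac12h^T(\bar wDV_*D-D)h\qquad\text{for all }h.$$
Since $\psi(\bar w)$ is finite, we must have $\bar wD^{1/2}V_*D^{1/2}\preceq I$. By (9), the condition of C.3 holds at every atom $w$ of $\mu+\mu'$, with a fixed $\delta>0$, for all sufficiently late cascades.

Next, fix such a $w$ and let $f=wq$. Let $\tilde{\mathbb E}$ denote expectation after reweighting $(z_0,\dots,z_{r+1})$ by the probability density $\prod_{j\ge1}e^{\zeta_j(X_j-X_{j-1})}$, where $X_j$ is evaluated at $z_0+\dots+z_j$. For any $f'$ for which (15) is finite, Jensen's inequality at each level gives
$$P(f)-P(f')\le\tilde{\mathbb E}\,(f-f')(z),\qquad z=z_0+\dots+z_{r+1}.$$

The logarithm of the density is a quadratic form plus a constant, so $z$ is centered Gaussian under $\tilde{\mathbb E}$. Taking $f'=f+\delta'|z|^2$ for a small fixed $\delta'>0$, and using (17), shows that $\tilde{\mathbb E}|z|^2\le C$. Hence $\tilde{\mathbb E}|z|^4\le C$. Taking $f'=f\wedge\kappa$ now gives
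$$0\le P(f)-P(f\wedge\kappa)\le C/\kappa,$$
uniformly over the late cascades. Together with (16), this proves that $P(wq)\to\psi(w)$.

Finally, (18) and the hypothesis $R_\mu\le R_{\mu'}$ give
$$\int P(wq)\,(\mu'-\mu)(dw)=\int\big(R_{\mu'}(\chi)-R_\mu(\chi)\big)\,\gamma(d\chi)\ge0 .$$
Passing to the limit proves (14). ∎

## D. Proofs for the extremal inputs

**Proof of (3).** Let $W$ be the diagonal matrix of the weights. Write $GA_N/\sqrt N=[x\ \ Y]$, where $x$ is the first column. In probability, $YY^T-\omega^2I\to0$ in spectral norm, and $x^Tf(W)x\to\int f\,d\mu$ for every $f$.

After centering, and up to $o_P(1)$, a rotation and extra zero eigenvalues, the matrix in (3) is therefore
$$\begin{pmatrix}0&\omega x^TW\\ \omega Wx&\omega^2W\end{pmatrix}.$$
Its largest eigenvalue is the root of $z=\omega^2x^TW^2(zI-\omega^2W)^{-1}x$ that exceeds both 0 and $\omega^2\max_iW_{ii}$. With $\chi=\omega^2/z$, the limiting equation is $\chi^2R_\mu(\chi)=\omega^2$. Its left side increases continuously and strictly from 0 to $\infty$ over the positive $\chi$ at which it is finite. So the root converges. ∎

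**Proof of Theorem 3, (ii) implies (i).** Suppose $R_\mu(\chi_0)>R_{\mu'}(\chi_0)$ for some $\chi_0>0$. Choose $\omega^2$ strictly between $\chi_0^2R_{\mu'}(\chi_0)$ and $\chi_0^2R_\mu(\chi_0)$. Then $\chi_\mu<\chi_0<\chi_{\mu'}$.

By Lemma 1, the convergence in (3) also holds in mean. Hence (ii) fails for $T_N=\{(A_Ny,A_Ny):|y|\le1\}$. If $\chi_0<0$, use the pairs $(A_Ny,-A_Ny)$, which reflects both profiles. A violation at $\chi_0=0$ gives one at a nearby positive point. ∎

**Proof of Theorem 2(b).** Since $\lambda<\lambda(\tau)$, we have $R_{\lambda\xi}(\chi_0)<\rho_\tau(\chi_0)$ for some $\chi_0$. By symmetry of $\xi$ and continuity at zero, we may take $\chi_0>0$. Choose $\omega$ as in the preceding proof, and let $A=B=A_N$ with $N=t_0$.

The proof of (3) applies equally to i.i.d. weights, and centering by $\bar\xi=o_P(1)$ does not affect the limit. The smallest eigenvalue is obtained by reflecting the profile. For the bootstrap, the two extreme eigenvalues have the same limiting magnitude. For the true error, the largest one dominates, because $\rho_\tau(\chi)\ge\rho_\tau(-\chi)$ for $\chi>0$.

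Thus $\varepsilon_t/\tau$ and $\lambda\hat q_{1-\alpha}(t_0)$ converge in probability to positive constants. The first is above $\omega^2/\chi_0$ and the second is below it. ∎

## E. Technical lemmas

**Lemma 1.** *Let $K$ and $L$ be bounded and symmetric, and let $T\subset K\times L$. For $a\in\mathbb R^m$, put $X(a)=\sup_Tu^TM(a)v$.*

*(a) $\mathbb E\|M(a)\|\le2|a|\sigma+2|a|_\infty\ell(K)\ell(L)$ and $\mathbb E\|H\|\le\sqrt2\,\sigma$. For $\beta\in(0,1)$, the $\beta$-quantile of $\|H\|$ is at least $c_\beta\sigma$, where $c_\beta>0$.*

*(b) $\operatorname{var}X(a)\le c\,|a|_\infty^2\big(m\,r(K)^2r(L)^2+\sigma^2\big)$.*

*(c) With signs held fixed, $\mathbb EX(a)$ is nondecreasing in each $|a_i|$. If $\vartheta\ge1$ and each nonzero value occurs in $a'$ at most $\vartheta$ times as often as in $a$, then $\mathbb EX(a')\le\vartheta\,\mathbb EX(a)$.*

**Proof.** (a) We follow van Handel (2017). Let $W=\operatorname{diag}(a)$, and let $G'$ be an independent copy of $G$. Jensen's inequality and a rotation of $(G,G')$ give $\mathbb E\|M(a)\|\le2\,\mathbb E\|G^TWG'\|$.

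Chevet's inequality states that $\mathbb E\sup_{x\in E,y\in E'}x^T\Gamma y\le\ell(E)r(E')+\ell(E')r(E)$ for a standard Gaussian matrix $\Gamma$. Applying it first to $G$ and then to $G'$ gives
$$\mathbb E\|G^TWG'\|\le\ell(K)\big(|a|r(L)+|a|_\infty\ell(L)\big)+r(K)|a|\ell(L).$$
It also gives the bound on $\mathbb E\|H\|$.

For the quantile, take $v\in L$ with $|v|=r(L)$, passing to the closure if needed. The vector $Hv$ has covariance at least $r(L)^2I$. By Anderson's inequality, $\|H\|$ stochastically dominates $r(L)\sup_Kg^Tu$. If $y$ is the $\beta$-quantile of $\sup_Kg^Tu$, then $y\ge c\beta r(K)$, and concentration gives $\ell(K)\le y+r(K)\sqrt{2\log(1/\beta)}$. Hence $y\ge c_\beta\ell(K)$. The same argument applies with $K$ and $L$ exchanged.

(b) The gradient of $X(a)$ with respect to $G$ has norm at most $|a|_\infty\sup_T(|Gu||v|+|Gv||u|)$. Also, $\mathbb E\sup_K|Gu|^2\le c(m\,r(K)^2+\ell(K)^2)$, and likewise for $L$. Apply the Gaussian Poincaré inequality.

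(c) The function $\mathbb EX(a)$ is convex in $a_i$, and is smallest at $a_i=0$ by Jensen's inequality. For the second claim, a sum of $m'\ge m$ terms is $m'/m$ times the average of its subsums of length $m$. Apply this within each group of equal weights, and use convexity, the first claim and homogeneity. ∎

**Lemma 2.** *Let $\xi$ have mean 0 and variance 1.*

*(a) The function $\lambda(\cdot)$ is finite, continuous and at least 1 on $[0,1]$.*

*(b) For $\tau\in(0,1]$ and $\vartheta>1$, there is a rounding $\xi'$ of $\xi$ with $R_{\vartheta\lambda(\tau)\xi'}\ge\rho_\tau$.*

**Proof.** (a) Since $\xi$ takes both signs, $R_\xi$ is infinite outside some interval $[-C,C]$. On that interval, it is at least $\mathbb E[\xi^2/(1+C|\xi|)]>0$. As $R_{\lambda\xi}(\chi)=\lambda^2R_\xi(\lambda\chi)$, the condition in (2) holds for large $\lambda$. Taking $\chi=0$ shows that it forces $\lambda\ge1$.

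Suppose the condition holds for $(\lambda,\tau)$, and let $\vartheta>1$. Wherever $R_{\vartheta\lambda\xi}(\chi)$ is finite, we have $|\chi|\le C$, $\vartheta\chi\tau<1$ and $R_{\vartheta\lambda\xi}(\chi)\ge\vartheta^2/(1-\vartheta\chi\tau)$. At such points,
$$\vartheta^2(1-\chi\tau')-(1-\vartheta\chi\tau)\ge\vartheta(\vartheta-1)-\vartheta^2C|\tau'-\tau| .$$
Thus the condition holds for $(\vartheta\lambda,\tau')$ whenever $|\tau'-\tau|<(\vartheta-1)/(\vartheta C)$, with strict inequality wherever $\rho_{\tau'}$ is finite. This proves continuity.

(b) Let $\lambda=\sqrt\vartheta\,\lambda(\tau)$. By the preceding paragraph, $R_{\lambda\xi}>\rho_\tau$ on $(-\infty,1/\tau)$. Applying the condition at $\chi=1/\tau$, with a slightly smaller $\lambda$, shows that $\operatorname{ess\,sup}\lambda\xi>\tau$.

Put $\xi_\kappa=\xi\,1\{1/\kappa\le|\xi|\le\kappa\}$. The lower semicontinuous functions $R_{\lambda\xi_\kappa}$ increase to $R_{\lambda\xi}$. For large $\kappa$, they are infinite outside a fixed compact subset of $(-\infty,1/\tau)$. By compactness, $R_{\lambda\xi_\kappa}\ge\rho_\tau$ for some $\kappa$.

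Obtain $\xi'$ by rounding each nonzero $|\xi_\kappa|$ down to an integer power of $\sqrt\vartheta$, keeping its sign. The claim follows because $w^2/(1-\chi w)_+$ is nondecreasing in $|w|$ on each half-line. ∎
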